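# Global performance of the cubic Newton method by symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nesterov and Polyak on the global rate at which the cubic Newton method approaches second-order stationarity. The method, the assumptions and the constants are unchanged. The usual proof depends on a matrix inequality characterizing the global minimizers of the cubic model. We avoid this inequality by averaging the model over two opposite points. The same argument gives the same constants in an arbitrary norm, where the matrix inequality can fail.

**Key words.** Unconstrained optimization – Newton method – Cubic regularization – Global complexity bounds – Second-order stationarity

## 1. Introduction

**Motivation.** Consider the problem of minimizing a function $f$ with Lipschitz continuous Hessian. At a point $x$ with $g=f'(x)$ and $H=f''(x)$, the cubic Newton method takes as its step a global minimizer $h$ of the model

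$$m(d)=\langle g,d\rangle+\tfrac12\langle Hd,d\rangle+\tfrac M6\|d\|^3,\qquad M>0. \tag{1.1}$$

Nesterov and Polyak [8, Theorem 1] proved that one of the first $k$ iterates has gradient of size $O(k^{-2/3})$ and negative curvature of size $O(k^{-1/3})$. This is their central complexity result, and it requires no convexity. The difficult part of its proof is the inequality

$$H+\tfrac M2\|h\|\,I\succeq0, \tag{1.2}$$

which is used to estimate both the decrease of the model and the curvature at the next point. It has been treated in the following ways.

- *Duality.* In [8, Theorem 10], the minimization of (1.1) is shown to have a one-dimensional dual with no gap. The degenerate case needs a perturbation argument.
- *Comparison on a sphere.* Cartis, Gould and Toint [2, Theorem 3.1] compare $h$ with the other points of the same norm, as in trust-region theory [9]. This gives the simplest earlier proof of the full theorem that we know. We return to it in Section 5.
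- *Local optimality conditions.* The concise analysis in [3], which extends [1], uses the Hessian of the model instead. This yields (1.2) only with $M$ in place of $M/2$, and descent is enforced by a different acceptance test. The order of the rate is the same, but the method and the constants are not.

Relaxed forms of (1.2) also underlie recent analyses such as [5].

We show that the theorem does not need (1.2). Define two lengths,

$$r=\|h\|,\qquad s=\tfrac2M\max\{0,-\lambda(H)\}, \tag{1.3}$$

where $\lambda(H)$ is the smallest eigenvalue of $H$. Inequality (1.2) says that $s\le r$. But we never have to know which length is larger: a single weighted average of $m(d)$ and $m(-d)$ shows that the model decreases by at least $\frac M{12}\max\{r,s\}^3$.

Each half of this estimate has precedents. The decrease $\frac M{12}r^3$ is derived from scalar conditions on the step in [2, Lemma 3.3], and $m(h)\le m(-h)$ is imposed as a step condition in [7]. Testing a model along an eigenvector with a favorable sign is the classical eigenpoint argument [4, Section 6.6]. It is applied to cubic models in [10], and near saddle points in [8, Lemma 6]. Our contribution is to obtain both halves from one line, with the same coefficient, and to observe that together they replace (1.2) at no loss.

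**Contents.** Section 2 analyzes one step, and Section 3 proves the theorem. These two sections contain the whole proof and rely on no result from the references. Section 4 treats star-convex functions and arbitrary norms. Section 5 compares the proof with the earlier ones.

**Notation.** Except in Section 4.2, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For symmetric $H$ we have

$$\lambda(H)=\min_{\|v\|=1}\langle Hv,v\rangle, \tag{1.4}$$

and hence $|\lambda(A)-\lambda(B)|\le\|A-B\|$.

## 2. Symmetrization of the cubic model

Let $f:R^n\to R$, fix a starting point $x_0$, and put $\mathcal L=\{x\in R^n: f(x)\le f(x_0)\}$. We work in the setting of [8].

**Assumption 1.** *There are a closed convex set $\mathcal F$ with $\mathcal L\subseteq\operatorname{int}\mathcal F$ and a constant $L>0$ such that $f$ is twice differentiable on $\mathcal F$ and*

$$\|f''(x)-f''(y)\|\le L\|x-y\|,\qquad x,y\in\mathcal F. \tag{2.1}$$

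Fix $x\in\mathcal F$, and write $g=f'(x)$ and $H=f''(x)$. For $x+d\in\mathcal F$ we have the Taylor bounds

$$\|f'(x+d)-g-Hd\|\le\tfrac L2\|d\|^2, \tag{2.2}$$

$$\left|f(x+d)-f(x)-\langle g,d\rangle-\tfrac12\langle Hd,d\rangle\right|\le\tfrac L6\|d\|^3. \tag{2.3}$$

Indeed, the remainders are $\int_0^1E_td\,dt$ and $\int_0^1(1-t)\langle E_td,d\rangle\,dt$, where $E_t=f''(x+td)-H$ has norm at most $tL\|d\|$.

The model (1.1) is continuous and coercive, so it attains its minimum. Let $h$ be any global minimizer. Since $m'(h)=0$,

$$g+Hh=-\tfrac M2\|h\|\,h. \tag{2.4}$$

With $r$ and $s$ as in (1.3), put

$$T_M(x)=x+h,\qquad \bar f_M(x)=f(x)+m(h),\qquad \rho=\max\{r,s\}.$$

**Lemma 1.** *We have $m(h)\le-\frac M{12}\rho^3$.*

*Proof.* A minimum does not exceed an average. Thus, for all $d\in R^n$ and $\theta\in[0,1]$,

$$m(h)\le\tfrac{2+\theta}4\,m(d)+\tfrac{2-\theta}4\,m(-d)=\tfrac12\langle\theta g+Hd,d\rangle+\tfrac M6\|d\|^3. \tag{2.5}$$

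The right-hand side equals $-\frac M{12}\|d\|^3$ whenever

$$\langle\theta g+Hd,d\rangle=-\tfrac M2\|d\|^3. \tag{2.6}$$

By (2.4), this holds for $\theta=1$, $d=h$. By the definition of $s$, it also holds for $\theta=0$, $d=sv$, where $v$ attains the minimum in (1.4). □

As in [8], where it is denoted by $\mu_L$, we use the following measure of second-order stationarity:

$$\mu(y)=\max\left\{\sqrt{\tfrac1L\|f'(y)\|},\ -\tfrac2{3L}\lambda(f''(y))\right\}.$$

**Lemma 2.** *If $M\le2L$ and $x+h\in\mathcal F$, then $\mu(x+h)\le\frac43\rho$.*

*Proof.* By (2.2) and (2.4),

$$\|f'(x+h)\|\le\tfrac M2r^2+\tfrac L2r^2\le\tfrac32L\rho^2.$$

By (2.1) and the definition of $s$,

$$-\lambda(f''(x+h))\le\tfrac M2s+Lr\le2L\rho.$$

Since $\sqrt{3/2}<4/3$, the claim follows. □

The next lemma ensures that the method can always make a step.

**Lemma 3.** *If $x\in\mathcal L$ and $M\ge L$, then $T_M(x)\in\mathcal L$ and $f(T_M(x))\le\bar f_M(x)$.*

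*Proof.* From $m(h)\le m(-h)$ we get $\langle g,h\rangle\le0$. For $t\in[0,1]$ we have $t^3\le t^2\le t$, and therefore $m(th)\le t^2m(h)\le0$. If $x+th\in\mathcal F$, then (2.3) gives

$$f(x+th)\le f(x)+m(th)\le f(x),$$

so $x+th\in\mathcal L\subseteq\operatorname{int}\mathcal F$. Thus the segment $[x,x+h]$ starts in $\mathcal F$ and never meets its boundary. Hence it lies in $\mathcal F$, and we may take $t=1$. □

## 3. General convergence result

Fix $L_0\in(0,L]$. The method of [8] is the following.

> **Cubic Newton method** (3.1)
>
> **Iteration $k\ge0$:**
>
> 1. Select any $M_k\in[L_0,2L]$ for which $f(T_{M_k}(x_k))\le\bar f_{M_k}(x_k)$.
> 2. Put $x_{k+1}=T_{M_k}(x_k)$.

By Lemma 1, an accepted step does not increase $f$. So the iterates stay in $\mathcal L\subseteq\mathcal F$, even when $M_k<L$. By Lemma 3, every $M_k\in[L,2L]$ is accepted. Thus the method is well defined.

**Theorem 1** (Nesterov and Polyak [8, Theorem 1]). *Let Assumption 1 hold, and let $f\ge f^*$ on $\mathcal F$. Then every sequence generated by (3.1) satisfies*

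$$\sum_{i=0}^\infty\|x_{i+1}-x_i\|^3\le\frac{12}{L_0}\,(f(x_0)-f^*),\qquad\lim_{i\to\infty}\mu(x_i)=0,$$

*and, for all $k\ge1$,*

$$\min_{1\le i\le k}\mu(x_i)\le\frac83\left(\frac{3(f(x_0)-f^*)}{2kL_0}\right)^{1/3}. \tag{3.2}$$

*Proof.* Let $\rho_i$ be the value of $\rho$ at iteration $i$. The acceptance test and Lemma 1 give $f(x_i)-f(x_{i+1})\ge\frac{L_0}{12}\rho_i^3$. Summing, we obtain

$$\sum_{i=0}^\infty\rho_i^3\le\frac{12}{L_0}\,(f(x_0)-f^*).$$

We have $\|x_{i+1}-x_i\|\le\rho_i$ by definition, and $0\le\mu(x_{i+1})\le\frac43\rho_i$ by Lemma 2. This proves the first two claims. It also gives

$$\min_{1\le i\le k}\mu(x_i)\le\frac43\left(\frac{12(f(x_0)-f^*)}{kL_0}\right)^{1/3},$$

which is (3.2). □

## 4. Global efficiency in other settings

### 4.1. Star-convex functions

The bounds for special problem classes in [8, Section 4] depend on (1.2) only through the model decrease $\frac M{12}r^3$ and the acceptance of every $M\ge L$. Lemmas 1 and 3 supply these two facts, so all those bounds are now independent of (1.2) as well.

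As an example we prove the $O(k^{-2})$ estimate. The recurrence below is that of [8], and we solve it by a standard induction.

**Theorem 2** ([8, Theorem 4]). *Let Assumption 1 hold with $\operatorname{diam}\mathcal F=D<\infty$. Let $x^*$ be a global minimizer of $f$, put $f^*=f(x^*)$, and suppose that*

$$f(\alpha x^*+(1-\alpha)x)\le\alpha f^*+(1-\alpha)f(x),\qquad x\in\mathcal F,\ \alpha\in[0,1].$$

*Then method (3.1) gives $f(x_1)-f^*\le\frac12LD^3$. If $f(x_0)-f^*\le\frac32LD^3$, then*

$$f(x_k)-f^*\le\frac{3LD^3}{2(1+k/3)^2},\qquad k\ge0.$$

*Proof.* For $y\in\mathcal F$, the acceptance test, the minimality of the step and (2.3) give

$$f(x_{k+1})\le f(y)+\tfrac{L+M_k}6\|y-x_k\|^3\le f(y)+\tfrac L2\|y-x_k\|^3.$$

Take $y=\alpha x^*+(1-\alpha)x_k$ and put $\delta_k=(f(x_k)-f^*)/(\frac32LD^3)$. Then

$$\delta_{k+1}\le(1-\alpha)\delta_k+\tfrac13\alpha^3,\qquad\alpha\in[0,1].$$

The choice $\alpha=1$ proves the first claim. The second says that $\delta_k\le(\frac3{k+3})^2$, which holds for $k=0$ by hypothesis. If it holds for $k$, then $\alpha=\frac3{k+3}$ gives

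$$\delta_{k+1}\le\alpha^2\left(1-\tfrac23\alpha\right)\le\frac{\alpha^2}{(1+\alpha/3)^2}=\left(\frac3{k+4}\right)^2.\qquad\square$$

### 4.2. Arbitrary norms

Inequality (2.5) uses only the fact that the regularizer is even. So let $\|\cdot\|$ now be any norm on $R^n$, smooth or not, and use it in (1.1) and (1.4). Measure gradients in the dual norm $\|\cdot\|_*$, and matrices by $\|A\|=\max_{\|d\|\le1}\|Ad\|_*$.

Gratton and Toint [6] obtained complexity bounds of the same order for an adaptive method regularized by a general norm. They use a substitute for (1.2) in which the coefficient $\frac12$ becomes a factor between $1$ and $1+2/\sqrt3$. We need no substitute.

**Theorem 3.** *With these conventions, Theorem 1 holds in every norm, with the same constants.*

*Proof.* The Euclidean structure entered Sections 2 and 3 only through (2.4), of which we used two consequences:

$$\langle g+Hh,h\rangle=-\tfrac M2r^3,\qquad\|g+Hh\|_*\le\tfrac M2r^2.$$

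Both hold in any norm (compare [6, Lemma 2.2]). The first says that the derivative of $t\mapsto m(th)$ vanishes at $t=1$. For the second, take $\|u\|=1$ and $t>0$. By the triangle inequality,

$$0\le m(h-tu)-m(h)\le-t\langle g+Hh,u\rangle+\tfrac{t^2}2\langle Hu,u\rangle+\tfrac M6\left[(r+t)^3-r^3\right].$$

Dividing by $t$ and letting $t\to0$, we get $\langle g+Hh,u\rangle\le\frac M2r^2$. □

In this generality, the inequality $s\le r$ is false.

*Example 1.* Take the $\ell_1$-norm on $R^2$, with $M=2$, $g=(-\frac49,0)^T$ and $H=\operatorname{diag}(0,-1)$. Then $s=1$. The quadratic part of $m$ is concave, so its minimum over the sphere $\|d\|=t$ is attained at a vertex. Hence

$$\min_d m(d)=\min_{t\ge0}\,\min\left\{-\tfrac49t+\tfrac13t^3,\ -\tfrac12t^2+\tfrac13t^3\right\}.$$

The first expression has minimum $-\frac{16}{81}$, at $t=\frac23$. The second has the larger minimum $-\frac16$, at $t=1$. Therefore $r=\frac23<s$. □

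## 5. Discussion

Let us compare Lemma 1 with the sphere argument, which reaches the same point in four steps.

1. From (2.4), one derives the identity $m(d)-m(h)=\frac12\langle(H+\frac M2rI)(d-h),d-h\rangle$ for $\|d\|=r$. Choosing suitable chords gives (1.2) along the directions not orthogonal to $h$.
2. The orthogonal directions are treated by a limit or by second-order conditions.
3. The case $h=0$, where there are no chords, is treated separately.
4. Inequality (1.2) is combined with (2.4) to estimate $m(h)$.

Lemma 1 is a computation of about the size of the fourth step alone. The first three are replaced by substituting $d=sv$ into the same formula. The remainder of the proof, namely the Taylor bounds, the boundary argument and the summation, follows [8] with $\rho$ in place of $r$.

Even in the Euclidean case, the new argument does not prove (1.2) implicitly. The proof of Theorem 1 uses only equation (2.4) and three comparisons:

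$$m(h)\le\min\{m(-h),\ m(sv),\ m(-sv)\}. \tag{5.1}$$

So the theorem remains true if each step is any stationary point of the model satisfying (5.1), and such a point can violate (1.2). For instance, take $M=2$, $g=(-\frac34,0)^T$ and $H=\operatorname{diag}(1,-1)$. The stationary point $h=(\frac12,0)^T$ has $m(h)=-\frac5{24}$, while $m(-h)=\frac{13}{24}$ and $m(\pm sv)=-\frac16$. Thus (5.1) holds, although $r=\frac12<s=1$.

The characterization (1.2) and the dual problem of [8] remain useful for computing a global minimizer of the model. The rate of convergence can be established without them.

## References

1. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
2. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. Math. Program. **127**, 245–295 (2011)
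3. Cartis, C., Gould, N.I.M., Toint, Ph.L.: A concise second-order complexity analysis for unconstrained optimization using high-order regularized models. Optim. Methods Softw. **35**, 243–256 (2020)
4. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia, 2000
5. Fang, S., Marumo, N., Takeda, A.: Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness. arXiv:2607.10741 (2026)
6. Gratton, S., Toint, Ph.L.: Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765 (2021)
7. Marumo, N., Takeda, A.: A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891 (2026)
8. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
9. Sorensen, D.C.: Newton's method with a model trust region modification. SIAM J. Numer. Anal. **19**, 409–426 (1982)
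10. Xu, P., Roosta, F., Mahoney, M.W.: Newton-type methods for non-convex optimization under inexact Hessian information. Math. Program. **184**, 35–70 (2020)
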